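\documentclass[pre,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An $N/\ln N$ Law for the Minimal Dissipation of Open-Loop Recall\\ in Associative Memories with Finitely Many Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dense associative memories (DenseAMs) retrieve stored patterns when driven with corrupted cues. Mean field theory gives the entropy produced by a prescribed protocol, but the least entropy that any protocol must produce has remained unknown. We study this control problem for $N$ neurons with Glauber dynamics, a fixed number of memories, and open-loop fields of any strength in the span of the cues. For a network of order $k\ge3$ that recalls a stable memory from the unaligned state using one weakly corrupted cue, we prove that the minimum is $(2+o(1))L^2N/\ln N$ whenever the allowed duration satisfies $T\gg\ln N$ and $\ln T\ll N/\ln N$. The constant $L$ is an explicit thermodynamic length carried by the \emph{unstable} equilibria. We also find the exact crossover to the usual $N/T$ law. For switching between memories at $k\ge3$, we show that dissipation stays proportional to $N$ at all subexponential durations if the operator has no cue for the memory being left. Finally, with two memories, two exact cues and low temperature, the optimal cost of slow switching increases with $k$ among even orders, while the cubic network is cheaper than the quadratic one.
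\end{abstract}

\maketitle

\section{Introduction}

Hopfield networks \cite{Hopfield} and their higher order generalizations, the DenseAMs \cite{KH}, store patterns as minima of an energy. When such a network is coupled to a heat bath, recall becomes a physical process with a definite entropy production. These models therefore allow a precise version of a basic question: how much dissipation does a large neural network need in order to compute?

Rooke, Krotov, Balasubramanian and Wolpert \cite{RKBW} set up this problem with an operator who can apply only linear combinations of corrupted cues. They derived the mean field work for any prescribed protocol and evaluated it on a family of pulses. They left the optimal protocol open, and stated two expectations. One is that dissipation between equally deep memories vanishes under adiabatic driving. The other is that higher order networks remain more costly when each network is driven optimally.

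The usual tools do not settle these questions. Optimal transport gives the minimal dissipation when the whole potential can be controlled \cite{Aurell}, and optimal protocols with limited control have been found for small systems \cite{SS,ZD}. Thermodynamic length \cite{SB,SC} gives a cost proportional to $1/T$ for slow motion through stable equilibria. It has been applied to Ising magnets \cite{RCV,LS} and to collective erasure \cite{RAP}. Recall, however, is a first order transition. Basri and Raz \cite{BR}, who extended thermodynamic length through continuous transitions, list the first order case as open. For the Curie--Weiss model under a linear ramp, Wu, Chen and Quan \cite{WCQ} found a $T^{-2/3}$ correction on top of the extensive hysteresis loss.

Hysteresis can be avoided in a deterministic model by following an unstable branch of equilibria, as canard solutions do \cite{canard}. It is well known that noise limits the time spent near a repelling state to the logarithm of the inverse noise strength \cite{Kifer,BG,Sowers,BGK}, and that positive Lyapunov exponents limit open-loop control \cite{TL}. We show that this mechanism determines the optimal thermodynamic cost. The main task is a lower bound that holds for all protocols, including strong fields, rapid oscillations and very many repeated attempts.

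There are three groups of results, all for a fixed number of memories and open-loop control. \textbf{(1)} For durations with $\ln T\ll N/\ln N$, a transition that must pass through unstable equilibria dissipates at least of order $N/\ln N$. Under a spectral and a controllability condition, respectively, we give lower and upper bounds in terms of a new thermodynamic length. \textbf{(2)} For recall from the unaligned state at $k\ge3$, the bounds coincide under explicit conditions that hold for weakly corrupted cues. For such cues we obtain the whole tradeoff between dissipation and large duration in this range. \textbf{(3)} Both expectations of Ref.~\cite{RKBW} hold in some regimes and fail in others. For $k\ge3$ at low temperature and subexponential durations, the cost per neuron of switching to a cued memory can vanish if and only if the old memory also has a cue. For two memories with exact cues at low temperature, the optimal cost increases along even orders but drops from $k=2$ to $k=3$.

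Sec.~\ref{sec:bg} defines the control problem, and Sec.~\ref{sec:eq} describes the equilibria that the cues can create. Sec.~\ref{sec:dyn} states the general bounds and derives their consequences. Sec.~\ref{sec:disc} discusses what remains open. The general bounds are proved in the Appendices.

\section{Background}\label{sec:bg}

\subsection{Networks Driven by Cues}

The network has spins $\sigma_i=\pm1$, $i\le N$, and stores $p$ memories $\bm\xi^\mu$ with independent uniform signs. For $\nu$ in a set $Q\subseteq\{1,\dots,p\}$, the operator holds a cue $\bm\zeta^\nu$. It is obtained by flipping each entry of $\bm\xi^\nu$ independently with probability $\gamma\in[0,\frac12)$. As in Ref.~\cite{RKBW}, but with $\beta$ absorbed into the controls,
\begin{equation}
\beta\mathcal H(\bm\sigma,t)=-\frac{\beta}{N^{k-1}}\sum_{\mu=1}^p(\bm\xi^\mu\cdot\bm\sigma)^k-\sum_{\nu\in Q}u^\nu(t)\,\bm\zeta^\nu\cdot\bm\sigma .
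\end{equation}
Spin $i$ flips at rate $\frac12[1-\tanh(\frac12\beta\Delta_i\mathcal H)]$, where $\Delta_i\mathcal H$ is the resulting energy change. A \emph{protocol} is a deterministic, piecewise smooth function $u$ on $[0,T]$. We impose no bound on its size or rate of change. The parameters $k,p,Q,\beta,\gamma$ are fixed as $N\to\infty$.

Redefine the spins so that $\xi^1_i=1$ for all $i$. The \emph{type} of a site is the list of its memory and cue entries. There are finitely many types $a=1,\dots,d$, with probabilities $w_a>0$. Almost surely the number of sites of type $a$ satisfies
\begin{equation}\label{eq:types}
N_a/N=w_a+O(\epsilon_N),\qquad \epsilon_N=N^{-1/2}\ln N .
\end{equation}
We condition on patterns with this property. The vector $X_t\in[-1,1]^d$ of magnetizations of the types is then a Markov chain.

Give $\mathbb R^d$ the inner product $\langle v,v'\rangle=\sum_aw_av_av'_a$. All norms, gradients and adjoints refer to it. Memories and cues become vectors $\xi^\mu,\zeta^\nu\in\{\pm1\}^d$, and the memories are orthonormal. The field $h=\sum_\nu u^\nu\zeta^\nu$ ranges over the span $U$ of the cues. For $m\in[-1,1]^d$ define the alignments $\phi^\mu=\langle\xi^\mu,m\rangle$ and
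\begin{equation}
V(m)=\beta\sum_\mu(\phi^\mu)^k,\qquad g(\phi)=k\beta\phi^{k-1},\qquad b(m,h)=-m+\tanh\big(\nabla V(m)+h\big).
\end{equation}
Here $\tanh$ acts on each coordinate, and $\dot m=b(m,h)$ is the mean field equation. The free energy per neuron, in thermal units, is
\begin{equation}
f(m)=\tfrac12\sum_aw_a\big[(1+m_a)\ln(1+m_a)+(1-m_a)\ln(1-m_a)\big]-V(m).
\end{equation}

\subsection{Entropy Production and the Control Problem}

The cost of a protocol is the mean total entropy production $\Sigma=\beta(W-\Delta F)$ of the finite network and its bath. Here $W$ is the mean work and $F$ is the nonequilibrium free energy.

Let $x$ and $y$ be distinct, linearly stable zeros of $b(\cdot,0)$. We assume that the initial law is invariant under permutations within each type, and that $\E|X_0-x|^2=O(\epsilon_N^2)$. Independent spins with means $x_a$ are an example. The permutation symmetry persists in time, so $\Sigma$ equals the entropy production of the chain $X$.

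Fix time budgets $T_N\ge1$. A sequence of protocols with durations $T\le T_N$ is \emph{successful} if $X_T\to y$ in probability. We write
\begin{itemize}
\item $\Sigma^*\gtrsim c_N$ if every successful sequence has $\Sigma\ge(1-o(1))c_N$;
\item $\Sigma^*\lesssim c_N$ if some successful sequence has $\Sigma\le(1+o(1))c_N$;
\item $\Sigma^*\sim c_N$ if both hold.
\end{itemize}
Our lower bounds allow $u$ to depend on the realized patterns. The controls $u$ that we construct do not depend on them.

\section{Equilibria Under External Control}\label{sec:eq}

Assume that $\beta$ is large enough for the memories to be stable. For $k=2$ this means $\beta>\frac12$, and $\phi=\tanh g(\phi)$ then has one positive root $\phi_*$. For $k\ge3$ the function $\arctanh(\phi)/\phi^{k-1}$ is strictly convex on $(0,1)$ and diverges at both ends. We assume that $k\beta$ exceeds its minimum, so there are two simple roots $0<\phi_u<\phi_*$. The \emph{memory states} are $\phi_*\xi^\mu$. For $k\ge3$ the \emph{unaligned state} $0$ is also stable, as observed in Ref.~\cite{RKBW}.

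The states that some admissible field, possibly infinite, holds at rest form the set
\begin{equation}
\cM=\{m\in[-1,1]^d:\ \inf_{h\in U}|b(m,h)|=0\}.
\end{equation}
An interior point belongs to $\cM$ exactly when $\nabla f(m)\in U$, and $\nabla f(m)$ is then the holding field. The linearized dynamics at an equilibrium has the matrix
\begin{equation}
A=GH-\Id,\qquad G=\diag(1-m_a^2),\qquad H=\nabla^2V=\sum_\mu g'(\phi^\mu)\,\xi^\mu\otimes\xi^\mu .
\end{equation}
We use this formula on the whole cube. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A$ are those of the self-adjoint matrix $G^{1/2}HG^{1/2}-\Id$. Write $\lambda=\lambda_1$, $\lambda_+=\max(\lambda,0)$, and $\cS=\{m\in\cM:\lambda(m)\le0\}$.

The Fisher line element is $ds^2=\sum_aw_a\,dm_a^2/(1-m_a^2)$. It equals $|d\theta|^2$ in the coordinates $m_a=\sin\theta_a$. Define
\begin{equation}\label{eq:length}
\dd(z,z')=\inf\int\sqrt{\lambda_+}\,ds,\qquad
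\cC=\inf\sum_{i=1}^n\dd(z_{i-1},z_i)^2 .
\end{equation}
The first infimum is over rectifiable paths in $\cM$ from $z$ to $z'$. The second is over finite chains $x=z_0,\dots,z_n=y$ in $\cS$. Only unstable equilibria contribute to this length.

The sets $\cM$ and $\cS$ are compact and subanalytic in $\theta$. Indeed, $\tanh h_a$ is rational in the variables $e^{u^\nu}$, so the closure of $\{\tanh h:h\in U\}$ is compact and semialgebraic. The addition formula for $\tanh$ then exhibits $\cM$ as a projection of a compact semianalytic set, and the condition $\lambda\le0$ is semianalytic. A compact subanalytic set has finitely many connected components. Two points at distance $r$ in one component are joined within it by a path of length at most $Cr^c$, for some $C,c>0$ \cite[Theorem 6.10]{BM}.

Consequently $\dd(z,z')\to0$ uniformly as $|z-z'|\to0$, and $\dd$ vanishes on each component of $\cS$. It is positive between different components, because $\lambda$ has a positive lower bound on $\cM$ outside any neighborhood of $\cS$. Thus $\cC>0$ exactly when $x$ and $y$ lie in different components of $\cS$. Also $\cC<\infty$ exactly when $y$ lies in the component $\cM_x$ of $\cM$ that contains $x$.

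To construct protocols we need the cues to act on the modes that do not decay. Call an interior point of $\cM$ \emph{steerable} if no eigenvector of $A$ with nonnegative eigenvalue is orthogonal to $U$. Define $\cC^\circ\ge\cC$ as in Eq.~\eqref{eq:length}, using piecewise $C^1$ regular paths of steerable points and junctions with $\lambda(z_i)<0$.

Finally, suppose that memory $\mu$ has no cue. Before the redefinition of the spins, its entry at a random site is a uniform sign independent of the rest $R$ of the local field. Averaging over that sign gives
\begin{equation}\label{eq:gap}
\big|\phi^\mu+\langle\xi^\mu,b(m,h)\rangle\big|
=\E\,\frac{\sinh 2|g(\phi^\mu)|}{\cosh 2g(\phi^\mu)+\cosh 2R}\le\tanh|g(\phi^\mu)|\qquad(h\in U).
\end{equation}
For $k\ge3$, every point of $\cM$ therefore has $\phi^\mu=0$ or $|\phi^\mu|\ge\phi_u$.

\section{Optimal Driving and Its Thermodynamic Cost}\label{sec:dyn}

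\subsection{General Bounds}

A heuristic calculation explains Eq.~\eqref{eq:length}. Slow motion along $\cM$ dissipates $\Sigma\approx N\int\dot s^2\,dt$. On an unstable stretch, fluctuations of size $N^{-1/2}$ grow by the factor $\exp\int\lambda\,dt$. They become macroscopic unless $\int\lambda\,dt\le\frac12\ln N$. The Cauchy--Schwarz inequality then gives $\Sigma\ge2N(\int\sqrt\lambda\,ds)^2/\ln N$. A pause at a stable point removes the accumulated fluctuations, so the costs of successive stretches add.

\begin{theorem}\label{thm:general}
Suppose that $\ln T_N=o(N/\ln N)$.
\begin{enumerate}
\item[(a)] If $\cC=\infty$, then $\Sigma^*\gtrsim cN$ for some $c>0$.
\item[(b)] If $\cC>0$, then $\Sigma^*\gtrsim cN/\ln N$ for some $c>0$.
\item[(c)] If $\cC<\infty$ and the eigenvalue $\lambda$ is simple wherever it is positive on $\cM_x$, then $\Sigma^*\gtrsim2\cC N/\ln N$.
\item[(d)] If $\cC^\circ<\infty$ and $T_N/\ln N\to\infty$, then some successful sequence has $\Sigma\le(2\cC^\circ+o(1))N/\ln N$.
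\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:est}--\ref{app:upper}. It uses only the following structure. There are finitely many blocks satisfying Eq.~\eqref{eq:types}, and $U$ is spanned by sign vectors. The energy is $\beta\mathcal H=-NV_N(m)-\sum_aN_ah_am_a$, where $V_N$ is a polynomial of fixed degree with coefficients within $O(\epsilon_N)$ of those of $V$. In particular, the theorem also applies to the reversal of a Curie--Weiss magnet.

\subsection{Recall from the Unaligned State}

Let $k\ge3$, $Q=\{1\}$, $x=0$ and $y=\phi_*\xi^1$. Put
\begin{equation}
m_\pm=\tanh(g(\phi)\pm u),\qquad \Phi(\phi,u)=(1-\gamma)m_++\gamma m_- .
\end{equation}
We assume that the cue can increase the alignment at every stage:
\begin{equation}\label{eq:R}
\sup_u\Phi(\phi,u)>\phi\qquad\text{for all }\phi\in[0,\phi_*].
\end{equation}
A sufficient condition is $1-2\gamma\ge\phi_u$. To see this, take $u$ large when $\phi<\phi_u$, and small and positive when $\phi\ge\phi_u$.

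For $\phi\ge0$ the ratio $\cosh(g+u)/\cosh(g-u)$ is nondecreasing in $u$. Hence $\partial_u\Phi>0$ exactly on an interval that extends to $-\infty$ and contains $0$. Since $\Phi(\phi,-\infty)<0$, condition \eqref{eq:R} gives a unique $u(\phi)$ with $\Phi=\phi$ and $\partial_u\Phi>0$. This function is analytic and vanishes at $0$, $\phi_u$ and $\phi_*$. It defines the \emph{recall arc} in $\cM$ from $x$ to $y$, along which
\begin{equation}
\lambda=g'(\phi)\big[1-(1-\gamma)m_+^2-\gamma m_-^2\big]-1,\qquad
ds^2=\frac{(1-\gamma)\,dm_+^2}{1-m_+^2}+\frac{\gamma\,dm_-^2}{1-m_-^2}.
\end{equation}
The set $\{\lambda>0\}$ on the arc is a finite union of intervals, one of which contains $\phi_u$. Call them the unstable stretches, and let $L_j=\int\sqrt\lambda\,ds$ over the $j$th. For $\alpha>0$ let $\ell(\alpha)=\int\sqrt{\alpha+\lambda_+}\,ds$ over the whole arc.

\begin{theorem}\label{thm:recall}
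In this setting, assume \eqref{eq:R} and $\ln T_N=o(N/\ln N)$.
\begin{enumerate}
\item[(a)] If $\lambda$ changes sign at each of its zeros on the arc and $T_N/\ln N\to\infty$, then
\begin{equation}\label{eq:plateau}
\Sigma^*\sim\frac{2N}{\ln N}\sum_jL_j^2 .
\end{equation}
\item[(b)] If there is one unstable stretch and $T_N\to\infty$, then
\begin{equation}\label{eq:cross}
\Sigma^*\sim N\,\sup_{\alpha>0}\ \frac{\ell(\alpha)^2}{\alpha T_N+\frac12\ln N}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:gap}, all alignments other than $\phi=\phi^1$ vanish on $\cM_x$. So $H$ has rank at most one there, and a positive eigenvalue of $A$ is simple. On the arc, any eigenvector with nonnegative eigenvalue is a multiple of $G\xi^1$. Since $\langle G\xi^1,\zeta^1\rangle=\partial_u\Phi>0$, the arc is steerable.

Points of $\cM_x$ correspond to solutions of $\Phi(\phi,u)=\phi$ with $u\in[-\infty,\infty]$. The only one with $\phi=0$ is $x$. By the implicit function theorem, the arc is open as well as closed in $\cM_x\cap\{0\le\phi\le\phi_*\}$. Any path from $x$ to $y$ in $\cM$ therefore stays on the arc from its last visit to $x$ until it next reaches $y$. It crosses every unstable stretch, and no crossing contains a point of $\cS$ in its interior. Hence $\cC\ge\sum_jL_j^2$.

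Placing one strictly stable junction between consecutive stretches gives $\cC^\circ\le\sum_jL_j^2$. If there is one stretch, no junction is needed. Theorem~\ref{thm:general} now gives (a). Part (b) is proved in Appendix~\ref{app:cross}.
\end{proof}

For an exact cue, $\lambda+1=\beta k(k-1)\phi^{k-2}(1-\phi^2)$ is strictly log-concave. So $\lambda$ has two simple zeros, and the single stretch has length
\begin{equation}
L=\int_0^1\Big[\beta k(k-1)\phi^{k-2}-\frac1{1-\phi^2}\Big]_+^{1/2}d\phi .
\end{equation}
The arc depends smoothly on $\gamma$, so all the conditions on it in Theorem~\ref{thm:recall} hold for sufficiently small $\gamma$.

\textbf{Eq.~\eqref{eq:cross} is the exact leading order tradeoff between speed and dissipation.} For $1\ll T_N\ll\ln N$ it reduces to $N\ell_F^2/T_N$, where $\ell_F=\int ds$ is the Fisher length of the arc. Once $T_N\gg\ln N$, further time brings no gain at leading order, even a time as long as $\exp(N^{0.99})$. The optimal control follows $u(\phi)$ up to a vanishing correction. It pushes along the cue until $\phi=\phi_u$, and then applies the cue with the \emph{opposite} sign to brake the descent into the memory.

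\subsection{The Cost of Leaving a Memory}

Now let $x=\phi_*\xi^1$ and $y=\phi_*\xi^2$, with $2\in Q$.

\begin{theorem}\label{thm:forget}
\begin{enumerate}
\item[(a)] If $k\ge3$, $1\notin Q$ and $\ln T_N=o(N)$, then
\begin{equation}\label{eq:floor}
\Sigma^*\gtrsim N\int_0^{\phi_u}\big[\phi-\tanh(k\beta\phi^{k-1})\big]\,d\phi .
\end{equation}
\item[(b)] Let $k\ge3$, $1\in Q$, $T_N/\ln N\to\infty$ and $\ln T_N=o(N/\ln N)$. For each sufficiently large $\beta$ there are $c,C>0$ with $cN/\ln N\lesssim\Sigma^*\lesssim CN/\ln N$, where the left relation means $\Sigma^*\gtrsim cN/\ln N$.
\item[(c)] If $k=p=2$, $\gamma=0$, $Q=\{2\}$ and $T_N\to\infty$, then some successful sequence has $\Sigma=o(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $v(\phi)=\phi-\tanh g(\phi)$, which is positive on $(0,\phi_u)$. Fix a small $\delta>0$, and let $t_0$ be the first time that $\phi^1\le\phi_u-\delta$. Put $\varphi(t)=\phi^1(t_0)+\int_{t_0}^t\langle\xi^1,b\rangle$. By Eq.~\eqref{eq:lln}, with probability tending to one, $\varphi-\phi^1=o(1)$ over any bounded time. Eq.~\eqref{eq:gap} then gives $-\dot\varphi\ge v(\varphi)-o(1)$ until $\varphi$ reaches $\delta$. This takes a bounded time, and it happens before $T$ on a successful outcome. During that time
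\[
\int|b|^2dt\ge\int\dot\varphi^2dt\ge\int_\delta^{\phi_u-\delta}v\,d\phi-o(1).
\]
Apply Lemma~\ref{lem:action} and let $\delta\to0$.

(b) As $\beta\to\infty$ we have $\phi_u\to0$ and $\phi_*\to1$, so \eqref{eq:R} holds. Follow the recall arc of memory 1 backward and that of memory 2 forward. This shows that $\cC^\circ<\infty$.

For the lower bound, choose $0<\delta\le\min_aw_a$ with $(1-\delta)^{k-2}-p\delta^{k-2}\ge\frac12$. On the section $\phi^1=1-\delta$ we have $\sum_aw_a(1-m_a)=\delta$. Hence all $m_a\ge0$, $|\phi^\mu|\le\delta$ for $\mu\ne1$, and $\chi:=\sum_aw_a(1-m_a^2)\ge\delta$. Using $|\langle\xi^\mu,G\xi^1\rangle|\le\chi$, the test vector $G^{1/2}\xi^1$ gives
\[
\lambda+1\ge\langle G\xi^1,HG\xi^1\rangle/\chi\ge\tfrac12\beta k(k-1)\delta .
\]
For large $\beta$ this section separates $x$ from $y$ and misses $\cS$. So $\cC>0$, and Theorem~\ref{thm:general} applies.

(c) Redefine the spins so that $\xi^2=(1,1)$. The two types $A,B$ have weight $\frac12$, and each obeys $\dot m=\tanh(2\beta m+u)-m$. They start at $\phi_*$ and $-\phi_*$, and both must end at $\phi_*$. Let $\psi(m)=\arctanh m-2\beta m$, and let $m_s>0$ be its local minimum point. For large fixed $T$, prescribe
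\[
m_B(t)=\phi_*(2t/T-1),\qquad u=\arctanh(m_B+2\phi_*/T)-2\beta m_B .
\]
Then $u>\psi(m_B)\ge\psi(m_s)$. The velocity $\dot m_A$ has the sign of $u-\psi(m_A)$, so $m_A$ stays in $[m_s,1)$, where $\psi$ is increasing. Outside any fixed neighborhood of $\psi^{-1}(u)$, it moves toward that point at a speed bounded below. Thus $m_A-\psi^{-1}(u)\to0$ uniformly as $T\to\infty$.

By Eq.~\eqref{eq:mfcost}, the cost per neuron at fixed $T$ tends to $\frac12\sum_{a=A,B}\int(u-\psi(m_a))\,dm_a$. The $B$ term is $O(1/T)$. The control has bounded variation, and it begins and ends at $o(1)$. Integration by parts therefore turns the $A$ term into $-\int\psi^{-1}(u)\,du+o(1)=o(1)$. Let $T$ grow sufficiently slowly with $N$.
\end{proof}

The integral in Eq.~\eqref{eq:floor} is positive, and it tends to $\frac12$ as $k\to\infty$ at fixed $\beta$. Its source is the unaligned attractor of Ref.~\cite{RKBW}. Once the old alignment falls below $\phi_u$ it collapses, and only a cue for the old memory can slow it down.

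\subsection{Comparing Networks of Different Order}

\begin{theorem}\label{thm:order}
Let $p=2$, $Q=\{1,2\}$, $\gamma=0$, $x=\phi_*\xi^1$ and $y=\phi_*\xi^2$. Assume $T_N/\ln N\to\infty$ and $\ln T_N=o(N/\ln N)$. Fix $k$ and $\eta>0$, and let $\beta$ be sufficiently large. If $k\ge2$ is even, then
\begin{equation}
\Sigma^*\gtrsim\Big[16\Big(1-\frac1k\Big)-\eta\Big]\frac{\beta N}{\ln N},\qquad
\Sigma^*\lesssim16\Big(1-\frac1k\Big)\frac{\beta N}{\ln N}.
\end{equation}
If $k=3$, then $\Sigma^*\lesssim(\frac83+\eta)\beta N/\ln N$.
\end{theorem}

\begin{proof}
There are two types, with $\phi^{1}=\frac12(m_A+m_B)$ and $\phi^2=\frac12(m_A-m_B)$. Since $U=\mathbb R^2$, the set $\cM$ is the whole square, and its interior is steerable.

\emph{The case $k=2$.} The two types are noninteracting Curie--Weiss magnets, and $B$ must be reversed. By the log-sum inequality, $\Sigma$ is at least the entropy production of $B$ alone. Apply Theorem~\ref{thm:general}(c) to that block, and part (d) to the path with $m_A$ fixed. This gives $\Sigma^*\sim2L^2N/\ln N$, with
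\[
L=\int_{-1}^1\Big[\beta-\frac1{2(1-m^2)}\Big]_+^{1/2}dm .
\]
We have $L\le2\sqrt\beta$ and $L/\sqrt\beta\to2$.

\emph{Even $k\ge4$.} Each of the two recall arcs has length at most $L_0:=\int_0^1\sqrt{g'}\,d\phi=2\sqrt{\beta(1-1/k)}$. A junction at the origin gives $\cC^\circ\le2L_0^2$.

A double positive eigenvalue would force $G$ to be invertible and $H$ to be diagonal. Since $H$ has eigenvectors $(1,\pm1)$, both $H$ and $G$ would be scalar. Then $m_Am_B=0$ and $|m_A|=|m_B|$, so $m=0$, where $\lambda=-1$. Hence Theorem~\ref{thm:general}(c) applies, and it remains to bound $\cC$.

In the coordinates $q_\mu=\operatorname{sgn}(\phi^\mu)|\phi^\mu|^{k/2}$,
\[
(\lambda+1)\,ds^2\ge\langle dm,H\,dm\rangle=L_0^2\,(dq_1^2+dq_2^2).
\]
Also $\lambda+1\ge\chi\max_\mu g'(\phi^\mu)$, with $\chi=\sum_aw_a(1-m_a^2)$. As $\beta\to\infty$, the set $\{\lambda+1\le\sqrt\beta\}$ therefore lies in discs of radius $o(1)$ about the five points $q=0,\pm e_1,\pm e_2$. This set contains $\cS$, and outside it $\lambda\ge(1-\beta^{-1/2})(\lambda+1)$. Project a path between two discs onto the line through their centers $q,q'$. Its length is seen to be at least $L_0(|q-q'|-o(1))$, with the Euclidean distance in $q$. A chain from $e_1$ to $e_2$ contains either a direct step of squared distance $2$, or two steps of squared distance at least $1$. So $\cC\ge(2-o(1))L_0^2$.

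\emph{The case $k=3$.} Here $V=\frac\beta4(m_A^3+3m_Am_B^2)$. Follow the edges
\[
(1,1)\to(-1,1)\to(-1,-1)\to(1,-1).
\]
On the middle edge $\lambda=-1$, and we place a junction there. On each of the other two, $\lambda_+ds^2\le\frac32\beta(m_A)_+dm_A^2$, so the length is at most $\sqrt{2\beta/3}$. Joining $x$ or $y$ to its corner along a diagonal adds at most $\int_{\phi_*}^1\sqrt{g'}\,d\phi=o(\sqrt\beta)$. Moving the path slightly inward in the coordinates $\theta$ changes these lengths arbitrarily little. Thus $\cC^\circ\le(\frac43+o(1))\beta$.
\end{proof}

The cubic network saves by passing through negative alignments, where an odd energy is stabilizing. In the low temperature limit its optimal cost for this task is at most one third of the Hopfield cost.

\section{Discussion}\label{sec:disc}

Mean field theory correctly prices any fixed protocol, but the optimal protocol changes with $N$. It slows down until thermal fluctuations are about to become macroscopic. For the tasks in Theorem~\ref{thm:recall}, this leaves a cost per neuron of order $1/\ln N$ over a very wide range of durations. The length that fixes the constant lies entirely in the spinodal region. It thus complements ordinary thermodynamic length, and gives an answer to the question of Ref.~\cite{BR} for mean field spin systems with $\cC=\cC^\circ$ and a simple unstable leading eigenvalue.

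Several restrictions remain. The number of memories is fixed, so we do not treat loads near saturation. For general sets of cues we have not shown that $\cC=\cC^\circ$. In particular, Theorem~\ref{thm:forget}(b) gives the order of the cost but not its constant. The logarithmic lower bounds do not extend here to durations $\exp(cN/\ln N)$ or longer, and at exponential durations thermal activation becomes available. We also exclude feedback, which could correct fluctuations as they grow. A comparison with feedback would have to include the cost of measurement, and Eq.~\eqref{eq:plateau} gives the value that such a controller would have to beat.

\appendix

\section{Estimates for Arbitrary Protocols}\label{app:est}

Constants do not depend on $N$ or on the protocol, and ``whp'' means with probability tending to one. We extend each protocol by $h=0$ after time $T$.

\subsection{Drift and Noise}

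Put $r_a^\pm=\frac14(1\mp m_a)(1\pm(m_a+b_a))$. The jump $m_a\to m_a\pm2/N_a$ has rate $N(w_ar_a^\pm+O(\epsilon_N))$. Its reverse has rate $N(w_ar_a^\mp+O(\epsilon_N))$. Let $b_N$ be $b$ with $(\nabla V)_a$ replaced by $(N/N_a)\partial V_N/\partial m_a$. Then $b_N-b=O(\epsilon_N)$ in $C^1$, and
\begin{equation}\label{eq:sde}
dX=\big(b_N(X,h)+O(1/N)\big)dt+dM .
\end{equation}
The martingale $M$ has jumps $O(1/N)$ and orthogonal components. The predictable variance of $M_a$ grows at rate
\begin{equation}\label{eq:var}
\frac{2}{Nw_a}\big(1-X_a^2-X_ab_a+O(\epsilon_N)\big).
\end{equation}
All errors are uniform in $h$, because $\tanh$ has bounded derivatives. By Doob's inequality, after any stopping time $t_0$,
\begin{equation}\label{eq:lln}
\sup_{0\le t\le\ln^2N}\Big|X_{t_0+t}-X_{t_0}-\int_{t_0}^{t_0+t}b(X,h)\Big|\le CN^{-1/2}\ln^3N
\end{equation}
with probability $1-O(\ln^{-4}N)$.

The Jacobian is $\partial_mb=\diag(1-(m_a+b_a)^2)H-\Id$. It depends on the field only through $b$, so $\|\partial_mb-A(m)\|\le C|b|$ for every field. Let $Z,Z'$ be paths in the cube on $[0,\Delta]$ that solve $dZ=b_N(Z,h)dt$ up to additive perturbations. Let $D=Z-Z'$, and let $\omega$ bound the difference of the accumulated perturbations on this interval. Gronwall's inequality gives $\sup|D|\le C_\Delta(|D_0|+\omega)$. Variation of constants then gives, for any $z$ in the cube,
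\begin{equation}\label{eq:step}
|D_\Delta-e^{\Delta A(z)}D_0|\le C_\Delta\,\omega+C_\Delta|D_0|\Big(|D_0|+\epsilon_N+\int_0^\Delta\big(|Z-z|+|b(Z,h)|\big)dt\Big).
\end{equation}
We also use a consequence of the Schur form. Uniformly over a bounded set of matrices $B$ of size at most $d$,
\begin{equation}\label{eq:schur}
\|e^{tB}\|\le C(1+t)^d\exp\big(t\max\operatorname{Re}\operatorname{spec}B\big),\qquad t\ge0 .
\end{equation}

\subsection{Entropy Production on Rarely Used Time Intervals}

Define the \emph{action} of a time interval $I$ by
\begin{equation}
\cA(I)=\int_I\cL(X_t,h_t)\,dt,\qquad \cL(m,h)=\sum_a\frac{w_ab_a^2}{\min(1,\,1-m_a^2+|b_a|)}\ge|b|^2 .
\end{equation}
Equilibrium fluctuations also carry action, so the total action of a long protocol does not bound $\Sigma/N$ from below. The action of a few short intervals does, even when they are chosen after seeing the trajectory.

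\begin{lemma}\label{lem:action}
Fix $J$ and $c>0$. Let $a_N\ge c/\ln N$ and $\ln T_N=o(Na_N)$. Suppose that whp there are at most $J$ disjoint intervals in $[0,T]$, each of length at most $\ln^2N$, with total action at least $a_N$. Then $\Sigma\ge(1-o(1))Na_N$.
\end{lemma}

\begin{proof}
Cut $[0,T]$ into deterministic windows of length $\ln^2N$, with a shorter last window. For a window $I=[t_0,t_1]$, let $S_I$ be the sum over its jumps of $\ln(\text{rate}/\text{reverse rate})$. Let $\rho_t$ be the law of $X_t$, and put
\[
\hat\Sigma_I=S_I+\ln\rho_{t_0}(X_{t_0})-\ln\rho_{t_1}(X_{t_1}).
\]
This is the stochastic entropy production. It satisfies $\Sigma=\sum_I\E\hat\Sigma_I$ and the integral fluctuation inequality $\E e^{-\hat\Sigma_I}\le1$ \cite{Seifert}. Since $v\ge(v-1)_++1-e^{-v}$ for all real $v$,
\begin{equation}\label{eq:pos}
\Sigma\ge\E\sum_I(\hat\Sigma_I-1)_+ .
\end{equation}

Fix $0<\varepsilon\le\frac12$. The exponential martingale associated with $-\varepsilon S$ is $\exp(-\varepsilon S+\int\Psi\,dt)$. Here $\Psi$ is the sum over possible jumps of $r-r^{1-\varepsilon}r_{\rm rev}^{\varepsilon}$, where $r$ and $r_{\rm rev}$ are the rates of the jump and its reverse. By H\"older continuity of the powers,
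\[
\Psi=N\sum_aw_a\big[(r_a^+)^\varepsilon-(r_a^-)^\varepsilon\big]\big[(r_a^+)^{1-\varepsilon}-(r_a^-)^{1-\varepsilon}\big]+O(N\epsilon_N^\varepsilon).
\]
Write each bracket as an integral from $r_a^-$ to $r_a^+$. By Cauchy--Schwarz, their product is at least $4\varepsilon(1-\varepsilon)(\sqrt{r_a^+}-\sqrt{r_a^-})^2$. Moreover $2(r_a^+-r_a^-)=b_a$, and
\[
\big(\sqrt{r_a^+}+\sqrt{r_a^-}\big)^2\le\min\big(1,\,2r_a^++2r_a^-\big)=\min(1,\,1-m_a^2-m_ab_a).
\]
Hence $\Psi\ge\varepsilon(1-\varepsilon)N\cL-CN\epsilon_N^\varepsilon$.

Let $R=\ln T_N+(d+1)\ln(N+1)$. In a given window, the martingale ends above $e^R$ with probability at most $e^{-R}$. Also $\rho_{t_0}(X_{t_0})<e^{-R}$ with probability at most $(N+1)^de^{-R}$. So whp, in all windows at once,
\[
\hat\Sigma_I\ge(1-\varepsilon)N\cA(I)-C_\varepsilon\big(R+N\epsilon_N^\varepsilon\ln^2N\big).
\]
The error is $o(Na_N)$, and the given intervals are covered by at most $2J$ windows. Keep only these windows in Eq.~\eqref{eq:pos}. Then let $N\to\infty$ and $\varepsilon\to0$.
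\end{proof}

\subsection{The Lifetime of a Nearly Reversible Unstable Trajectory}

\begin{lemma}\label{lem:life}
Let $\cK$ be a compact subset of the cube on which $\lambda_j>\max(\lambda_{j+1},0)$, with $\lambda_{d+1}=-\infty$. Let $\kappa>0$ and $a_N\to0$. Let $\mathcal E$ be the event that, for some $t$,
\[
X_{[0,t]}\subset\cK,\qquad \cA([0,t])\le a_N,\qquad \int_0^t\lambda_j(X)\ge(\tfrac12+\kappa)\ln N .
\]
Then $\mathbb P(\mathcal E)\to0$, uniformly over protocols and starting points.
\end{lemma}

By the strong Markov property, the lemma also applies after a stopping time.

\begin{proof}
Suppose that $\mathbb P(\mathcal E)\ge\pi_0>0$ along a sequence of protocols and starting points. We may assume that the starting points converge to $z\in\cK$. Run two independent copies $X,X'$ with the same protocol and start, and put $D=X-X'$. Both satisfy $\mathcal E$ with probability at least $\pi_0^2$. On that event, let $t_*$ be the first time at which either integral of $\lambda_j$ reaches its threshold. Then $c\ln N\le t_*\le C\ln N$.

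Let $P(m)$ be the spectral projection of $A(m)$ onto its top $j$ eigenvalues. It is continuous near $\cK$. Choose $\varepsilon>0$ such that $(1-\varepsilon)(\frac12+\kappa)>\frac12$ and $(1-\varepsilon)\lambda_j>\lambda_{j+1}$ on $\cK$. Apply Eq.~\eqref{eq:schur} to $-A$ on the range of $P$ and to $A$ on its kernel. For a large fixed $\Delta$, the number $\Lambda=e^{(1-\varepsilon)\Delta\lambda_j}$ then satisfies, on $\cK$,
\begin{equation}\label{eq:cone}
\Lambda\ge4,\qquad|e^{\Delta A}Pv|\ge2\Lambda|Pv|,\qquad|e^{\Delta A}(\Id-P)v|\le\tfrac12\Lambda|(\Id-P)v| .
\end{equation}
Let a subscript $n$ denote evaluation at time $n\Delta$ along $X$. Put $D_n^+=|P_nD_n|$ and $D_n^-=|(\Id-P_n)D_n|$.

\emph{Step 1: noise separates the copies.} On a fixed time interval, $X$ is whp within $o(1)$ of the deterministic mean field solution with the same start and protocol. On $\mathcal E$ we have $\int|b|\to0$ over that interval. Since $\mathbb P(\mathcal E)\ge\pi_0$, the deterministic solution also has $\int|b|\to0$. Hence, without any conditioning, $\sup|X-z|+\int|b(X,h)|\to0$ in probability, and likewise for $X'$.

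Use Eqs.~\eqref{eq:sde} and \eqref{eq:var}, the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, and Gronwall's inequality. They show that $\sqrt N D$ converges in law on bounded intervals to the solution of
\[
dY=A(z)Y\,dt+dB,\qquad Y_0=0 .
\]
Here the $B_a$ are independent Brownian motions with variance rates $4(1-z_a^2)/w_a$.

Let $v$ be an eigenvector of $A(z)^*$ for $\lambda_j(z)$. Then $HGv=(1+\lambda_j)v$, so $Gv\ne0$. Thus $\langle v,Y_t\rangle=\langle v,PY_t\rangle$ is a centered Gaussian of variance $2\langle v,Gv\rangle(e^{2\lambda_jt}-1)/\lambda_j>0$. By Eq.~\eqref{eq:schur}, the variance of $(\Id-P)Y_t$ grows at a strictly smaller exponential rate.

Let $\omega_n$ be the perturbation in Eq.~\eqref{eq:step} on step $n$. Doob's inequality gives $\mathbb P(\omega_n>nN^{-1/2})\le C/n^2$. For every sufficiently large fixed $n_0$ and all large $N$, there is therefore an outcome on which both copies satisfy $\mathcal E$ and Eq.~\eqref{eq:lln}, and
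\[
D^+_{n_0}\ge\max(D^-_{n_0},\,n_0^2N^{-1/2}),\qquad \omega_n\le nN^{-1/2}\quad(n\ge n_0).
\]

\emph{Step 2: the separation must grow but cannot become large.} On this outcome, each copy moves by at most $\sqrt{\Delta a_N}+o(1)$ in each step before $t_*$. Choose $\eta_N\to0$ that bounds these movements and the differences $\|P_{n+1}-P_n\|$. Then $|D^+_{n+1}-D^+_n|\le C\eta_N$. We claim that, for $n_0\le n\le t_*/\Delta$,
\begin{equation}\label{eq:ind}
D_n^+\ge\max(D_n^-,\,n^2N^{-1/2}),\qquad|D_n|\le\sqrt{\eta_N}.
\end{equation}
This holds at $n_0$, since $|D_{n_0}|\le2n_0\eta_N$. If it holds at $n$, Eq.~\eqref{eq:step} gives
\[
|D_{n+1}-e^{\Delta A_n}D_n|\le(C/n_0+o(1))D_n^+ .
\]
For large $n_0$, Eq.~\eqref{eq:cone} then gives $D^+_{n+1}\ge\Lambda_nD_n^+\ge D^-_{n+1}$. This proves the first part of Eq.~\eqref{eq:ind} at $n+1$. Also $4D_n^+\le D^+_{n+1}\le D_n^++C\eta_N$. So $|D_{n+1}|\le2D^+_{n+1}=O(\eta_N)$, which proves the second part.

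The copies thus stay $o(1)$ apart until $t_*$, and their integrals of $\lambda_j$ differ by $o(\ln N)$. At the last step,
\[
D_n^+\ge N^{-1/2}\prod_{i=n_0}^{n-1}\Lambda_i\ge N^{-1/2+(1-\varepsilon)(1/2+\kappa)-o(1)}\to\infty ,
\]
which contradicts Eq.~\eqref{eq:ind}.
\end{proof}

\subsection{From Action to Length}

\begin{lemma}\label{lem:length}
Consider a sequence of trajectories on intervals $I_N$, with endpoints converging to $z,z'$ and with $\cA(I_N)\to0$. Suppose that they stay within $o(1)$ of $\cM$, and that their increments equal $\int b+o(1)$ uniformly. Then, for every continuous $\varrho>0$ on the cube,
\[
\liminf\Big(\cA(I_N)\int_{I_N}\varrho(X)\,dt\Big)^{1/2}\ge\inf\int\sqrt\varrho\,ds ,
\]
where the infimum is over paths in $\cM$ from $z$ to $z'$.
\end{lemma}

\begin{proof}
Pass to a subsequence that attains the lower limit. We may assume that $\cA(I_N)|I_N|$ is bounded. Let $Y_N$ be the path $z+\int b\,dt$, with time rescaled to $[0,1]$. Then $\int|Y_N'|^2\le\cA(I_N)|I_N|$. A subsequence converges uniformly, and weakly in $H^1$, to a path $Y$ in $\cM$ from $z$ to $z'$. The rescaled trajectories converge uniformly to $Y$ as well.

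For $\kappa>0$ put $|v|^2_{m,\kappa}=\sum_aw_av_a^2/(1-m_a^2+\kappa)$. When $\max_a|b_a|\le\kappa$ we have $|b|_{X,\kappa}\le\sqrt\cL$. The remaining times contribute at most $C_\kappa\cA(I_N)\to0$ to $\int|b|_{X,\kappa}\,dt$. By Cauchy--Schwarz and weak lower semicontinuity, the lower limit is at least $\int_0^1\sqrt{\varrho(Y)}\,|Y'|_{Y,\kappa}$.

Now $|Y'|_{Y,\kappa}$ is the speed of $\arcsin(Y/\sqrt{1+\kappa})$. Let $\kappa\downarrow0$. Monotone convergence shows that $\arcsin Y$ is absolutely continuous and that the integral tends to $\int_Y\sqrt\varrho\,ds$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Fix a successful sequence. Whp, $X_0=x+o(1)$ and $X_T=y+o(1)$.

\emph{Proof of Theorem~\ref{thm:general}(a).} Fix $\eta>0$, and stop when $X$ first reaches distance $\eta$ from $\cM$. Since $|b|\le2$, Eq.~\eqref{eq:lln} keeps that distance above $\eta/2$ for a further time $\eta/8$, whp. If this interval starts before $T$, it also ends before $T$, because $y\in\cM$. The function $\inf_h|b(m,h)|$ is Lipschitz and positive off $\cM$. Thus whp the following holds, for some $c_\eta>0$:
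\begin{equation}\label{eq:off}
\text{$X_{[0,T]}$ stays within $\eta$ of $\cM$, or some subinterval of length $\eta/8$ has action at least $c_\eta$.}
\end{equation}
The jumps are $O(1/N)$. If $y\notin\cM_x$ and $\eta$ is small, the first alternative is impossible. Lemma~\ref{lem:action} proves (a).

\emph{Proof of (b).} The trajectory must reach a fixed positive distance from $\cS$, since it joins two different components. By compactness there are $\eta,c>0$ such that it either goes farther than $\eta$ from $\cM$ or enters $\{\lambda\ge c\}$. The first case is covered by \eqref{eq:off}.

Cover $\{\lambda\ge c\}$ by finitely many small balls whose closed doubles, intersected with the cube, satisfy the hypothesis of Lemma~\ref{lem:life}. For each ball, take $j$ to be the multiplicity of $\lambda$ at its center. Apply the lemma at the entrance time, with $a_N=1/\ln N$. Whp, within a time $C\ln N$, either the action exceeds $1/\ln N$ while $X$ is in the doubled ball, or $X$ leaves the doubled ball. This happens by time $T$, because $\lambda(y)<0$. In the second case $X$ has moved a fixed distance, so Eq.~\eqref{eq:lln} and Cauchy--Schwarz give action at least $c'/\ln N$. Lemma~\ref{lem:action} proves (b).

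\emph{Proof of (c).} Assume $\cC>0$, and fix $K>2\cC$. Call an outcome \emph{expensive} if some subinterval of $[0,T]$ of length at most $\ln^2N$ has action at least $K/\ln N$. Such outcomes already meet the condition of Lemma~\ref{lem:action}. Apply \eqref{eq:off} with $\eta\to0$ slowly. Apart from an event of vanishing probability, all other outcomes stay within $o(1)$ of $\cM_x$.

Fix a small $\delta>0$. An \emph{excursion} begins when $\lambda(X)\ge2\delta$ and ends when next $\lambda(X)\le\delta$. Every excursion begun by time $T$ ends by time $T$. By continuity of $\lambda$, there is $c_\delta>0$ such that $\dd(z,z')\ge c_\delta$ whenever $\lambda(z)=2\delta$ and $\lambda(z')=\delta$. Fix $J$ with $Jc_\delta^2>K(\frac12+\delta)$.

Let $\cK$ be the intersection of $\{\lambda\ge\delta\}$ with a closed neighborhood of $\cM_x$. If the neighborhood is small, $\lambda$ is simple on $\cK$. Apply Lemma~\ref{lem:life} with $j=1$ and $a_N=K/\ln N$, and Eq.~\eqref{eq:lln}, at the start of each of the first $J$ excursions. Whp, the outcome is expensive or each of these excursions satisfies Eq.~\eqref{eq:lln} and
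\begin{equation}\label{eq:budget}
\int\lambda(X)\,dt\le(\tfrac12+\delta)\ln N .
\end{equation}
In particular, each lasts a time $O(\ln N)$.

Take any sequence of non-expensive outcomes with all these properties. Pass to a subsequence on which the number of excursions, capped at $J$, is constant and their endpoints converge. Apply Lemma~\ref{lem:length} with $\varrho=\max(\lambda,\delta)$. An excursion with limiting endpoints $z,z'$ has
\begin{equation}\label{eq:exc}
\liminf\ \cA\ln N\ge\dd(z,z')^2/(\tfrac12+\delta).
\end{equation}
If there are $J$ excursions, their total action eventually exceeds $K/\ln N$.

Suppose there are fewer. The set $\cM\cap\{\lambda\le2\delta\}$ lies within distance $o_\delta(1)$ of $\cS$, where $o_\delta(1)\to0$ as $\delta\to0$. For small $\delta$, the trajectory therefore stays near a single component of $\cS$ between excursions. So the excursions define a walk on the finitely many components of $\cS$, from that of $x$ to that of $y$. Erase its loops. The number of remaining steps is bounded independently of $\delta$. For each of them, $\dd(z,z')$ is at least the $\dd$-distance between its two components, minus $o_\delta(1)$. Summing Eq.~\eqref{eq:exc} gives total action at least $(2\cC-o_\delta(1)-o(1))/\ln N$.

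The sequence of outcomes was arbitrary, so this bound is uniform over them. Apply Lemma~\ref{lem:action} and let $\delta\to0$. \qed

\section{Construction of the Protocols}\label{app:upper}

Permutation symmetry within types and Stirling's formula give
\[
\Sigma=\int\sum_aN_ah_a\,d\,\E X_a-N\big[\E f(X_T)-\E f(X_0)\big]+O(N\epsilon_N).
\]
Suppose that $h$ has uniformly bounded size and total variation. Let $\bar m$ be a mean field solution that stays in a fixed compact subset of the open cube. Integrating by parts before replacing $X$ by $\bar m$, we get
\begin{equation}\label{eq:mfcost}
\frac\Sigma N=\int_0^T\langle h-\nabla f(\bar m),\dot{\bar m}\rangle\,dt+O\Big(\epsilon_N+\sup_t\E|X_t-\bar m_t|\Big).
\end{equation}
Here $h-\nabla f(\bar m)=\arctanh(\bar m+\dot{\bar m})-\arctanh\bar m$.

\begin{lemma}\label{lem:build}
Let $z:[0,\tau]\to\cM$ be a piecewise $C^1$ path of steerable points from $x$ to $y$. Let $\Omega=\max_{r\le r'}\int_r^{r'}\lambda(z)$. Suppose that $R=R_N\to\infty$, $R=O(\ln N)$, and $\limsup R\Omega/\ln N<\frac12$. Then there is a successful sequence with durations $\tau R$ and
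\[
\Sigma=(1+o(1))\frac NR\int_0^\tau\Big(\frac{ds}{dr}\Big)^2dr .
\]
\end{lemma}

\begin{proof}
\emph{An exact mean field solution.} At an interior equilibrium, $\partial_hb=G$. A vector $v$ is an eigenvector of $A^*$ exactly when $Gv$ is an eigenvector of $A$. Steerability is therefore the Hautus criterion for stabilizability of the pair $(A,G|_U)$ \cite{Sontag}. For a stabilizable pair, the algebraic Riccati equation with identity weights has a stabilizing solution that depends smoothly on the pair \cite{Delchamps}. So there is a smooth family of linear maps $K(z):\mathbb R^d\to U$ such that $B=A-GK$ has its spectrum in the open left half plane.

Write $z=z(t/R)$, and solve the deterministic system
\[
\dot{\bar m}=b(\bar m,h),\qquad h=\nabla f(z)-K(z)(\bar m-z),\qquad\bar m_0=x .
\]
The resulting function $h(t)\in U$ is our protocol. It is computed in advance and uses no measurement of the network.

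The variable $e=R(\bar m-z)$ obeys $\dot e=Be-z'+O(|e|^2/R)$. By Eq.~\eqref{eq:schur}, there is a fixed $\Delta$ with $\|\exp(\Delta B)\|\le\frac14$ along the path. Since $B$ varies slowly, its propagator decays exponentially, uniformly for large $R$. Hence $e$ stays bounded, and $e(Rr)\to B^{-1}z'(r)$ at each continuity point $r>0$ of $z'$. It follows that $R\dot{\bar m}(Rr)\to z'(r)$ boundedly, and that $h$ has bounded size and variation. The integral in Eq.~\eqref{eq:mfcost} is thus $R^{-1}(\int\langle z',G^{-1}z'\rangle\,dr+o(1))$.

\emph{The finite network follows it.} Let $D=\bar m-X$. With probability $1-O(\ln^{-4}N)$, Eq.~\eqref{eq:lln} holds and $|D_0|\le N^{-1/2}\ln^3N$. Fix $\varepsilon>0$. By Eq.~\eqref{eq:schur}, choose $\Delta$ with $\|e^{\Delta A}\|\le e^{\Delta(\lambda+\varepsilon)}$ on the path. While $|D_{n\Delta}|$ is below a small constant, Eq.~\eqref{eq:step} gives
\[
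|D_{(n+1)\Delta}|\le\exp\big[\Delta\big(\lambda(z(n\Delta/R))+2\varepsilon\big)\big]\,|D_{n\Delta}|+CN^{-1/2}\ln^3N .
\]
Iteration yields $\sup_t|D_t|\le N^{-1/2+o(1)}e^{R(\Omega+2\varepsilon\tau)}$. For small $\varepsilon$ this is at most $N^{-c}$, which closes the induction. So the sequence is successful, and the error in Eq.~\eqref{eq:mfcost} is $O(\ln^{-4}N)=o(1/R)$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:general}(d).} Take a chain of paths admissible for $\cC^\circ$, and fix $\kappa>0$. On the $i$th path put $\ell_i=\int\sqrt{\lambda_++\kappa}\,ds$, and move with speed
\[
ds/dr=(2+\kappa)\,\ell_i\sqrt{\lambda_++\kappa}.
\]
On this path $\int\lambda_+\,dr\le1/(2+\kappa)$ and $\int(ds/dr)^2dr=(2+\kappa)\ell_i^2$. At each junction, wait until the integral of $\lambda$ over the pause equals $-1$. Then $\Omega\le1/(2+\kappa)$.

Apply Lemma~\ref{lem:build} with $R=\ln N$. The duration is $O(\ln N)$, and so is eventually at most $T_N$. A diagonal sequence over chains and $\kappa\to0$ proves (d). \qed

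\section{The Crossover in Duration}\label{app:cross}

We prove Theorem~\ref{thm:recall}(b). It suffices to treat subsequences on which $T_N/\ln N\to\tau\in[0,\infty]$. We have $\ell(\alpha)\le L+\sqrt\alpha\,\ell_F$, where $L$ is the length of the single stretch. By Cauchy--Schwarz and the limits $\alpha\to0,\infty$, the supremum in Eq.~\eqref{eq:cross} lies between the maximum and the sum of $2L^2/\ln N$ and $\ell_F^2/T_N$. Since $\cC=\cC^\circ=L^2$, Theorem~\ref{thm:general} settles $\tau=\infty$.

Every interior point of the recall arc separates $x$ from $y$ in $\cM$. Hence any path in $\cM$ between two points of the arc covers the subarc between them.

Suppose $\tau=0$. By \eqref{eq:off} and Lemma~\ref{lem:length} with $\varrho=1$, whp $\cA([0,T])\ge(\ell_F^2-o(1))/T_N$. Lemma~\ref{lem:action} gives the lower bound. For the upper bound, traverse the arc at constant speed on $[0,1]$, and apply Lemma~\ref{lem:build} with $R=T_N$.

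Now suppose $0<\tau<\infty$, and let $\Theta=\sup_\alpha\ell(\alpha)^2/(\alpha\tau+\frac12)$.

\emph{Lower bound.} Use the excursions of Appendix~\ref{app:lower}, with $K>\Theta$. Only non-expensive outcomes with fewer than $J$ excursions need attention. We may also assume that their total action is at most $K/\ln N$, since $T\le\ln^2N$. For small $\delta$, one excursion crosses the unstable stretch, with limiting endpoints within $o_\delta(1)$ of its ends.

Fix $\alpha>0$. Apply Lemma~\ref{lem:length} before, during and after this excursion, with $\varrho=\alpha$, $\alpha+\lambda_+$ and $\alpha$ respectively. Add the three bounds. Cauchy--Schwarz and Eq.~\eqref{eq:budget} give
\[
\cA([0,T])\,\big[\alpha T_N+(\tfrac12+\delta)\ln N\big]\ge\ell(\alpha)^2-o_\delta(1)-o(1).
\]
Apply Lemma~\ref{lem:action}, let $\delta\to0$, and optimize over $\alpha$.

\emph{Upper bound.} Let $\bar\lambda=\ell_F^{-1}\int\lambda_+\,ds$. If $\bar\lambda\tau\le\frac12$, traverse the arc at constant speed on $[0,\tau]$. Then $\int\lambda_+dr\le\frac12$ and $\int(ds/dr)^2dr=\ell_F^2/\tau\le\Theta$.

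If $\bar\lambda\tau>\frac12$, use the expansion
\[
\frac{\ell(\alpha)^2}{\alpha\tau+\frac12}=\frac{\ell_F^2}{\tau}\Big[1+\frac{\bar\lambda-1/(2\tau)}{\alpha}+O(\alpha^{-2})\Big].
\]
It shows that the ratio exceeds its limit at infinity. Also $\ell'(0^+)=\infty$, because part of the arc is stable. So the supremum is attained at some $\alpha\in(0,\infty)$. Put $c=\ell(\alpha)/(\alpha\tau+\frac12)$. Stationarity gives $2\ell'(\alpha)=c\tau$. Moving with speed $ds/dr=c\sqrt{\alpha+\lambda_+}$, we find
\[
\int dr=\frac{2\ell'}c=\tau,\qquad\int\lambda_+\,dr=\frac{\ell-2\alpha\ell'}c=\frac12,\qquad\int\Big(\frac{ds}{dr}\Big)^2dr=c\,\ell=\Theta .
\]

In either case, apply Lemma~\ref{lem:build} with $R=(1-\kappa)\ln N$, and let $\kappa\to0$ slowly. This gives $\Sigma^*\lesssim\Theta N/\ln N$. \qed

\end{document}
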